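# Polynomial-Time Computation by Lattice Ising Machines Below the Critical Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that nearest-neighbor Ising machines can carry out any efficient computation by thermal relaxation alone. Fix $d\ge2$ and any positive temperature below the critical temperature of the unit-coupling ferromagnet on $\mathbb Z^d$. Every Boolean circuit, deterministic or randomized, compiles into a Hamiltonian on $\mathbb Z^d$ of polynomial size, with couplings and fields in $\{0,\pm1\}$, whose Glauber dynamics mixes in polynomial time from every initial state. At equilibrium, the correlation of each output spin with the correct answer can be made to exceed any fixed constant below the spontaneous magnetization. A constant above it is attainable only for outputs that depend on boundedly many inputs, so the temperature range is optimal. The couplings are assumed exact, and the degrees of the polynomials depend on the dimension, the temperature and the chosen constant.

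## 1 Introduction

An Ising machine is meant to compute by being left alone. One applies the input, lets the spins exchange heat with their surroundings, and reads the output. For this to work, the equilibrium must contain the answer, and the spins must reach equilibrium in a reasonable time. A physical device also has short wires, bounded couplings, and a temperature that does not fall as the problem grows. We ask what can be computed under all of these conditions at once.

Moore, Richey and Martin [1], continuing [2], approach the question of time through the energy landscape. They give linear constraints that exclude spurious local minima, with the aim of making low-temperature Glauber dynamics converge quickly. They leave the cost in spins and dynamic range undetermined.

Most other work concerns the equilibrium alone. Circuits can be stored in the ground states of planar Ising models [3, 4], and neural networks in thermal averages [5]. Crosson, Bacon and Brown [6] store circuits in Gibbs states at a sufficiently low fixed temperature, using many-body interactions. Hayakawa [7] works at fixed temperature with unit couplings on graphs of bounded degree. His models encode postselected computation, so they are not expected to equilibrate efficiently. Universal computation with efficient thermalization is known for quantum Gibbs samplers whose inverse temperature grows polynomially with the circuit [8]. Reliable cellular automata [9] tolerate constant noise, but they are not required to obey detailed balance.

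Let $\beta_c$ and $m^*(\beta)$ be the critical inverse temperature and the spontaneous magnetization of the unit-coupling ferromagnet on $\mathbb Z^d$, $d\ge2$. Call the correlation between an output spin and the correct answer its *margin*. We prove the following.

1. **Relaxation is universal throughout the ordered phase.** Fix $\beta_c<\beta<\infty$ and $0<\gamma<m^*(\beta)$. Every circuit of size $s$ is computed with margin $\gamma$ by a nearest-neighbor machine with $s^{O(1)}$ spins and coefficients in $\{0,\pm1\}$. Its Glauber dynamics mixes in time $s^{O(1)}$ from every initial state, with no annealing or external clock. Randomized circuits can be sampled in the same way. This is our main result.
2. **The range is sharp, and removing local minima cannot achieve it.** With couplings bounded by 1, an output of margin $\gamma>m^*(\beta)$ depends on boundedly many inputs. This covers every positive margin when $\beta\le\beta_c$. On a lattice machine of polynomial size and bounded dynamic range that has no spurious local minima, each ground-state output depends on polylogarithmically many inputs.

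In the plane, the limit of reliable polynomial-time computation is therefore the Onsager–Yang curve $\gamma=(1-\sinh^{-4}2\beta)^{1/8}$. To our knowledge, the first result was not known on a lattice at any fixed temperature, however low.

The construction is asymptotic, and we do not estimate its exponents. The machine is designed for a given $\beta$, each input bit is applied at many sites, and no tolerance to constant-size errors in the couplings is claimed.

Several ideas come from earlier work. A computation that diffuses forward and backward is Bennett's Brownian computer [10]. Storing a bit in the phase of a gadget is standard in hardness reductions [7, 11, 12]. The reduction of a long cylinder to a one-dimensional system is classical, and was proved at sufficiently low temperature by Borgs and Imbrie [13]. We need a form of it that holds for all $\beta>\beta_c$ and for every configuration, however unlikely, because this is what lets us transfer a spectral gap. The two limitations adapt arguments of Ding, Song and Sun [14] and of Balliu et al. [15].

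### 1.1 Outline

Section 2 defines the model and states the main theorem. Section 3 encodes a circuit in an energy function that relaxes quickly at inverse temperature of order $\log s$. Section 4 shows that a long ferromagnetic tube transmits a single spin. Section 5 uses tubes with cross-sections of order $\log s$ sites to realize the encoding at fixed temperature. Section 6 proves the limitations. Background on Poincaré inequalities and the random-cluster model is in Appendices A and B.

## 2 Lattice Ising Machines

Write $\Sigma=\{-1,1\}$, $[W]=\{1,\dots,W\}$ and $\Lambda_R(v)=v+\{-R,\dots,R\}^d$. We identify bits with spins when convenient. Unless stated otherwise, constants may depend on $d,\beta,\gamma$, but never on the circuit or its input.

**Definition 2.1 (Lattice machine).** A *lattice machine* consists of a finite set $V\subset\mathbb Z^d$, output sites $o_1,\dots,o_m\in V$, and a Hamiltonian
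$$H(x,\sigma)=-\sum_{uv}J_{uv}\sigma_u\sigma_v-\sum_v h_v(x)\sigma_v,\qquad x\in\Sigma^n,\ \sigma\in\Sigma^V.$$
The first sum is over nearest neighbors, $|J_{uv}|\le1$, and each real field $h_v(x)$ depends on at most one input bit. It is a *unit machine* if all couplings and fields take values in $\{0,\pm1\}$.

Up to sign, this is the reduced Hamiltonian of [1] with lattice wiring. Its Gibbs measure is $\mu_x\propto e^{-\beta H(x,\cdot)}$. The machine *computes $f$ with margin $\gamma$* if $f_j(x)\,\mathbb E_{\mu_x}\sigma_{o_j}\ge\gamma$ for all $x$ and $j$. In *Glauber dynamics*, each spin is resampled at rate one from its conditional law given the others.

The spontaneous magnetization $m^*=m^*(\beta)$ is the limit, as $R\to\infty$, of the mean central spin of the ferromagnet on $\Lambda_R(0)$ with plus boundary condition. It is positive exactly when $\beta>\beta_c$ [16, 17].

**Definition 2.2 (Boolean circuit).** A *circuit of size $s$* is a list of $s$ steps. Each step is an input bit, a fair coin, or the NAND of two earlier steps. Some $m$ distinct steps are outputs. We write their values as $f_j(x,r)$, where $r$ denotes the coins.

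**Theorem 2.3 (Universal computation by relaxation).** *Fix $d\ge2$, $\beta_c<\beta<\infty$ and $0<\gamma<m^*(\beta)$. There is a constant $C$ such that every circuit of size $s\ge2$ can be converted in polynomial time into a unit machine on $\mathbb Z^d$ with at most $s^C$ spins. For every input $x$, this machine has the following properties.*

1. *From any initial state, the law of its Glauber dynamics at any time $t\ge s^C$ is within $e^{-t/s^C}$ of $\mu_x$ in total variation.*
2. *Under $\mu_x$, the law of $(\sigma_{o_j})_j$ is within $1/s$ in total variation of the law of $(z_jf_j(x,r))_j$. Here $r$ is uniform, and the $z_j$ are signs of mean at least $\gamma$, independent of each other and of $r$.*

For a deterministic circuit we obtain margin $\gamma$ by applying the theorem with a slightly larger $\gamma$ and padding the circuit. The noise $z_j$ can be suppressed by duplicating outputs and reading a majority.

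We will measure relaxation as follows.

**Definition 2.4 (Poincaré constant).** Let $X$ be a random vector with finitely many values. For a set $B$ of coordinates, called a *block*, put
$$\mathcal D_B(F)=\min_G\mathbb E\,(F(X)-G(X))^2,$$
where $G$ ranges over functions that do not depend on the coordinates in $B$. This is the expected variance of $F$ given the other coordinates. A family of blocks $(B_i)$ *has Poincaré constant $\Gamma$* if $\operatorname{Var}F\le\Gamma\sum_i\mathcal D_{B_i}(F)$ for all $F$.

For single-site blocks, the sum is the Dirichlet form of Glauber dynamics. A Poincaré constant $\Gamma$ then bounds the distance from equilibrium at time $t$, from any start, by
$$(\min_\sigma\mu_x(\sigma))^{-1/2}\,e^{-t/\Gamma}.\tag{1}$$

## 3 A Circuit That Erases Its Own Errors

If every incorrect gate is simply penalized, repairing an early error may require violating many later gates at once. We avoid this by allowing the computation to be unfinished. Erasing its last step then creates no new violation, and any error can be removed by erasing back to it.

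Arrange $T=2s^2$ square *tiles* in $2s$ rows and $s$ columns. Number them along the path that crosses the bottom row from left to right, the second row from right to left, and so on. Every side shared by two tiles carries four *working bits*: a flag, a column bit and two registers. The side between tiles $t$ and $t+1$ also carries a coin $r_t$. For $t<T$, let $q_t$ be the working bits on the sides that $t$ shares with later tiles. There are at most eight of them.

Each $q_t$ has a *prescribed value* $g_t$. If the flag between $t-1$ and $t$ is 0, then $g_t=0$. Otherwise, and always for $t=1$, the value $g_t$ sets the flag toward $t+1$ to 1 and does the following work.

- In row $2k-1$, the tiles in the columns of the operands of step $k$ load their incoming column bits into the registers, which are passed to the right.
- The tile in row $2k-1$ and column $k$ writes the value of step $k$ into its upper column bit. This value is an input bit, the tile's coin, or the NAND of the registers.
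- Every other tile copies its column bit upward. Missing or unused working bits are 0.

Thus $g_t$ depends only on the sides shared with earlier tiles, on $r_t$, and on at most one input bit. Let $q^*=q^*(x,r)$ be the completed computation, in which $q_t=g_t$ for all $t$.

**Definition 3.1 (Tile energy).** A tile $t<T$ with $q_t\ne g_t$ is a *stop* if $q_t=0$, and a *fault* otherwise. Put $e_t=2$ for a fault and $e_t=0$ otherwise. Put $e_T=1$ if the flag entering tile $T$ from tile $T-1$ is 0, and $e_T=0$ otherwise. The total energy is $E(r,q)=\sum_te_t$.

**Proposition 3.2.** *Fix $x$. Suppose $e^K\ge(256T)^2$, and let $\nu(r,q)\propto e^{-KE(r,q)}$.*

1. *For every $r$, we have $E(r,q^*)=0$ and $\sum_{q\ne q^*}e^{-KE(r,q)}\le3e^{-K/2}$.*
2. *Under $\nu$, the blocks $B_t=(r_t,q_t)$ have Poincaré constant $e^{9K}$.*

*Proof.* Put $L=256T$. After a stop, all prescribed and actual values are 0 until the next fault. Hence there is a fault between any two stops. Given $r$, a configuration is determined by the positions and values of its stops and faults. Consequently, any prefix $(q_1,\dots,q_t)$ has at most $L^{2k+1}$ completions with $k$ further faults.

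A configuration other than $q^*$ with no faults has one stop and energy 1. The sum in the first claim is therefore at most
$$Te^{-K}+\sum_{k\ge1}L^{2k+1}e^{-2Kk}\le3e^{-K/2}.$$

For the second claim, note that $B_t$ has at most $2^9$ values and affects at most three terms of $E$. Each value has conditional probability at least $2^{-9}e^{-6K}$. So, for any map $\Theta$ that changes only $B_t$,
$$\mathbb E_\nu(F-F\circ\Theta)^2\le2^{10}e^{6K}\mathcal D_{B_t}(F).\tag{2}$$

Let $q^{[t]}=(q_1,\dots,q_t,0,\dots,0)$. It has no faults after $t$, so its energy exceeds the cost of the faults in its prefix by at most 1. The total weight of all completions of this prefix is thus at most
$$e^K\nu(r,q^{[t]})\sum_{k\ge0}L^{2k+1}e^{-2Kk}\le2Le^K\nu(r,q^{[t]}).$$
In other words, the law of $(r,q^{[t]})$ is pointwise at most $2Le^K\nu$. Let $\Theta_t$ set $q_t$ to 0, so that it maps $q^{[t]}$ to $q^{[t-1]}$. Telescoping and Cauchy–Schwarz give
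$$\mathbb E_\nu\big(F(r,q)-F(r,0)\big)^2\le2LTe^K\sum_t\mathbb E_\nu(F-F\circ\Theta_t)^2.\tag{3}$$

It remains to move the coins. Let $\mathsf u$ be their uniform law. The first claim and $E(r,0)=1$ give $\nu(r)\le2\mathsf u(r)\le4e^K\nu(r,0)$. Let $\bar F$ be the $\mathsf u$-mean of $F(r,0)$, and let $\Theta_t'$ flip $r_t$. The Poincaré inequality on the hypercube gives
$$\mathbb E_\nu\big(F(r,0)-\bar F\big)^2\le e^K\sum_t\mathbb E_\nu(F-F\circ\Theta_t')^2.\tag{4}$$
Combining (2)–(4), we obtain the constant $(4LT+2)e^K\cdot2^{10}e^{6K}\le e^{9K}$. ∎

### 3.1 Blueprints

We next express the tile energies using three kinds of component.

**Definition 3.3 (Blueprint).** A *blueprint* is a finite subgraph of $\mathbb Z^2$. Its edges, called *links*, carry spins $\tau_e$. Each of its vertices, called *nodes*, is one of the following.

- A *junction* asks that all incident spins be equal.
- A *source* has one link, and asks that its spin equal a given constant or input bit.
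- A *contact* has two collinear links, and asks that the product of their spins equal a given sign.

An assignment is *legal* if it satisfies all junctions and sources. Its *cost* is the number of violated contacts.

**Lemma 3.4.** *There is an absolute constant $D$ such that the tiles can be filled with a blueprint having the following properties. Each tile meets at most $D$ nodes and $D$ links. The links crossing its sides carry the bits on those sides and end at junctions. For every input and every value of these bits, the interior of tile $t$ has a unique legal assignment of least cost. This cost is $c_t+e_t$, where $c_t$ is a constant.*

*Proof.* Write $e_t=b_1+b_2$, where $b_1,b_2$ are Boolean functions of the side bits and at most one input bit. Compute them by a NAND circuit drawn upward from a line containing its arguments, with the side bits in their cyclic order. Replace crossings by planar crossover circuits [18]. The result can be drawn inside the tile, with the side bits at fixed positions on the boundary.

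For a gate with arguments $u,v\in\{0,1\}$ and output $1-y$, use the standard penalty
$$uv-2y(u+v)+3y.$$
It is 0 when the gate is correct and at least 1 otherwise. Add $b_1+b_2$ to four times the sum of the penalties. For fixed arguments, the correct evaluation is the unique minimizer of this polynomial, and its value is $e_t$.

All quadratic coefficients are even, and $2uv=u+v-\mathbf 1[u\ne v]$. The polynomial is therefore a constant plus a sum, with repetitions, of indicators of the events $u\ne v$, $u=v$, $u\ne0$ and $u\ne1$. Every pair $u,v$ that occurs meets at a gate.

Replace each wire, with its fan-out, by a tree of junctions. Attach the wire of the input bit to a source. Replace each pair indicator by a contact between two trees, and each single-variable indicator by a contact leading to a constant source. At most three trees meet at a gate, so their contacts can be drawn without crossings. We obtain a plane graph, which we may take to have maximum degree three, and we route it on a fine grid by inserting junctions. There are finitely many possible functions $e_t$, so one grid size serves all tiles. ∎

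Uniqueness of the minimizer matters here. A multiplicity depending on the side bits could bias the computation by a constant factor per tile, and hence exponentially overall.

## 4 A Long Tube Carries One Spin

Throughout this section $\beta>\beta_c$. A *tube* is the ferromagnet on $\{0,\dots,\ell\}\times[W]^{d-1}$, with unit couplings, no field and free lateral boundary. Put $a=W^{d-1}$, and let $\Omega=\Sigma^a$ be the set of states of one slice. Write $\mathbf 1\in\Omega$ for the all-plus state.

Let $U_\ell(\eta,\eta')$ be the partition function of the tube with its end slices fixed to $\eta,\eta'$, omitting the bonds within these two slices. We write $A=e^{\pm\delta}B$ for $e^{-\delta}B\le A\le e^{\delta}B$.

**Theorem 4.1 (Factorization).** *Fix $\theta>0$. For all sufficiently large $W$ and all $\ell\ge e^{\theta a}$, there is a function $\chi:\Omega\to(0,\infty)$ with $\chi(\mathbf 1)\ge\chi(-\mathbf 1)$ such that*
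$$U_\ell(\eta,\eta')=e^{\pm e^{-a^2}}\sum_{\tau\in\Sigma}\chi(\tau\eta)\chi(\tau\eta')\qquad\text{for all }\eta,\eta'\in\Omega.\tag{5}$$

We call $\tau$ the *virtual spin* of the tube. It is essential that $\theta$ can be arbitrarily small. The tube can then be long enough to forget everything but its sign, and still too short to be likely to contain a domain wall.

Let $I(\eta)$ be the Boltzmann factor of the bonds within a slice. The transfer matrix
$$\mathcal T(\eta,\eta')=I(\eta)^{1/2}e^{\beta\eta\cdot\eta'}I(\eta')^{1/2}$$
is positive definite, since its middle factor is a tensor power of a positive definite $2\times2$ matrix. Let $\lambda$ be its largest eigenvalue and $\psi>0$ the corresponding unit eigenvector. Successive slices of the infinite tube form a reversible Markov chain $(X_t)$, with kernel and stationary law
$$P(\eta,\eta')=\frac{\mathcal T(\eta,\eta')\psi(\eta')}{\lambda\psi(\eta)},\qquad\pi=\psi^2.$$
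The chain is symmetric under $\eta\mapsto-\eta$.

We use three elementary properties. First, $\pi_{\min}\ge e^{-O(a)}$, because every single-spin conditional probability is bounded below. Second, if $\eta$ and $\eta'$ differ at $k$ sites, then
$$P(\eta,\cdot)\ge e^{-4\beta k}P(\eta',\cdot).\tag{6}$$
Third, by the FKG inequality, sampling the next slice site by site realizes a step of the chain as an increasing function of the present slice and of independent uniform variables.

**Lemma 4.2 (Only two slow modes).** *For large $W$, every eigenvalue $\rho$ of $P$, other than 1 and one copy of the largest eigenvalue on odd functions, satisfies $\rho^\ell\le\exp(-e^{\theta a/2})$ whenever $\ell\ge e^{\theta a}$.*

*Proof.* Put $\varepsilon=\min\{\theta/(100\beta),m^*/4\}$, and let $M(\eta)$ be the average spin of $\eta$.

*Step 1: the chain soon visits a magnetized slice.* Consider $k_0$ consecutive cubes of side $W$, occupying slices $W,\dots,W+t_0-1$, where $t_0=k_0W$. Sample a long free tube containing them by giving independent fair signs to its random-cluster components.

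By Lemma B.2, conditionally on all other edges, each cube has the following property with probability at least $\varepsilon/2$. It contains a cluster of at least $(m^*-\varepsilon)W^d$ sites, and at most $\varepsilon W^d$ other sites are connected to its boundary. The remaining clusters lie inside the cube. With probability at least $1/2$ their total spin does not oppose the sign of the large cluster, independently for different cubes once all other signs are given. In that case some slice of the cube has $|M|\ge m^*-2\varepsilon$.

Letting the length of the tube tend to infinity, we see that the stationary chain avoids $\{|M|\ge m^*-2\varepsilon\}$ at all these times with probability at most $(1-\varepsilon/4)^{k_0}$. Choose $k_0=O(a)$ so that this is at most $\pi_{\min}/2$. The set is then visited with probability at least $1/2$ from every starting state.

Put $Q=t_0^{-1}\sum_{t=0}^{t_0-1}P^{W+t}$. By symmetry, we can choose one state $\xi$ from each pair $\{\xi,-\xi\}$ so that
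$$Q(\xi,\{M\ge m^*-2\varepsilon\})\ge\frac1{4t_0}.\tag{7}$$
Call the chosen set $\Omega_+$, and put $\Omega_-=-\Omega_+$. Each has $\pi$-measure $1/2$.

*Step 2: the chain started from $\mathbf 1$ is not much more magnetized.* We claim that, for some $c>0$,
$$P^W(\mathbf 1,\{M>m^*+\varepsilon\})\le e^{-ca}.\tag{8}$$
Cover all but a fraction $\varepsilon/4$ of slice $W$ by the middle slices of disjoint, nonadjacent boxes of a large constant size. Conditionally on the outside, their spins are dominated by independent plus-boundary boxes. If the constant is large enough, the mean magnetization of the middle slice of such a box is at most $m^*+\varepsilon/4$. Hoeffding's inequality gives (8).

*Step 3: states in the same half can be coupled.* Start chains at $\xi,\xi'\in\Omega_+$. Run them independently for independent uniform times in $\{0,\dots,t_0-1\}$. Then run them for $W$ more steps with common uniform variables, together with a third chain started from $\mathbf 1$. The final states satisfy $X,X'\le X^+$, and $X,X'$ have laws $Q(\xi,\cdot),Q(\xi',\cdot)$.

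Given the first stage, the events $M(X)\ge m^*-2\varepsilon$ and $M(X')\ge m^*-2\varepsilon$ are increasing in the common variables. Harris' inequality, independence of the first stage and (7) show that both occur with probability at least $1/(16t_0^2)$. By (8), with probability at least $1/(32t_0^2)$ we also have $M(X^+)\le m^*+\varepsilon$. On this event $X$ and $X'$ each differ from $X^+$ at no more than $3\varepsilon a/2$ sites.

Take one further step, and put $S=QP$. By (6),
$$\sum_\eta\min\{S(\xi,\eta),S(\xi',\eta)\}\ge\delta:=\frac{e^{-12\beta\varepsilon a}}{32t_0^2}.$$
Reversibility and Cauchy–Schwarz now give
$$\frac{S^2(\xi,\xi')}{\pi(\xi')}=\sum_\eta\frac{S(\xi,\eta)S(\xi',\eta)}{\pi(\eta)}\ge\delta^2.$$
The same holds on $\Omega_-$.

*Step 4: the spectrum.* If $F$ has $\pi$-mean zero on each of $\Omega_+$ and $\Omega_-$, then
$$\langle F,(1-S^2)F\rangle_\pi\ge\frac{\delta^2}2\sum_\pm\sum_{\xi,\xi'\in\Omega_\pm}\pi(\xi)\pi(\xi')\big(F(\xi)-F(\xi')\big)^2=\frac{\delta^2}2\|F\|_\pi^2.$$
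Such functions include all even functions of mean zero, and a subspace of codimension one in the odd functions. An eigenvalue $\rho\in(0,1]$ of $P$ corresponds to an eigenvalue of $S^2$ that is increasing in $\rho$ and at least $\rho^{2(W+t_0)}$. By the min–max principle, the eigenvalues in the statement satisfy $\rho^{2(W+t_0)}\le1-\delta^2/2$. Since $24\beta\varepsilon<\theta/4$ and $t_0$ is polynomial in $W$, the lemma follows. ∎

*Proof of Theorem 4.1.* Let $u_1$ be a normalized odd eigenfunction with the largest odd eigenvalue $\rho_1$, signed so that $u_1(\mathbf 1)\ge0$. Put $u=\rho_1^{\ell/2}u_1$. The spectral expansion and Lemma 4.2 give
$$\left|\frac{P^\ell(\eta,\eta')}{\pi(\eta')}-1-u(\eta)u(\eta')\right|\le\pi_{\min}^{-1}\exp(-e^{\theta a/2}).$$
By (6), the ratio on the left is at least $e^{-4\beta a}$. The error is doubly exponentially small, so for large $W$
$$\frac{P^\ell(\eta,\eta')}{\pi(\eta')}=e^{\pm e^{-a^2}}\big(1+u(\eta)u(\eta')\big).$$
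Taking $\eta'=-\eta$ shows that $|u|<1$. Finally,
$$U_\ell(\eta,\eta')=\lambda^\ell\frac{\psi(\eta)\psi(\eta')}{\sqrt{I(\eta)I(\eta')}}\cdot\frac{P^\ell(\eta,\eta')}{\pi(\eta')}.$$
Since $\psi$ and $I$ are even, (5) holds with $\chi=(\lambda^\ell/2I)^{1/2}\,\psi\,(1+u)$. ∎

## 5 Building the Machine

We first fix the parameters. Apply Lemma B.3 with $\varepsilon=(m^*-\gamma)/2$ to obtain a constant $c_0>0$. Choose $\kappa\in(0,1)$ with $2\beta(D+1)\kappa^{d-1}\le c_0/3$. We may take both constants rational. Set
$$\theta=c_0\kappa^{d-1}/4,\qquad w=\lfloor\kappa W\rfloor,$$
and choose an integer $\ell\in[e^{\theta a},2e^{\theta a}]$.

Take the blueprint of Lemma 3.4, placed in the first two coordinates of $\mathbb Z^d$. Replace each node $v$ by the cube $(W-1+\ell)v+[W]^d$. Replace each link by a tube whose end slices are the facing sides of its two cubes. All couplings in cubes and tubes are $+1$, and all fields are 0, with two exceptions.

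- In a source, every site on the face opposite its tube has a field equal to the prescribed spin.
- In a contact, consider the bonds between slices $\lfloor W/2\rfloor$ and $\lfloor W/2\rfloor+1$ along its axis. Those in the patch $[w]^{d-1}$ have the sign of the contact as their coupling, and the others have coupling 0.

This is a unit machine. The column bit written by each output step lies on a link. The corresponding output site is a central site of the junction at the lower end of that link.

### 5.1 The Weights of the Nodes

Let $\zeta_v$ denote the spins of cube $v$, and $H_v$ the terms of $H$ within it. Let $\zeta_{v,e}$ be its face at link $e$. For virtual spins $\tau=(\tau_e)_{e\ni v}$, define
$$Z_v(\tau)=\sum_{\zeta_v}e^{-\beta H_v(\zeta_v)}\prod_{e\ni v}\chi(\tau_e\zeta_{v,e}).\tag{9}$$
The normalized summands define the law of the cube *given $\tau$*.

**Lemma 5.1.** *For large $W$ there is a number $K$ with $2\theta a\le K\le2\beta w^{d-1}$ such that, after each $Z_v$ is multiplied by a positive constant, the following hold.*

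1. *At every contact, $Z_v$ is exactly 1 if the contact is satisfied and exactly $e^{-K}$ otherwise.*
2. *At every junction or source, $Z_v$ is 1 if the node is satisfied and at most $e^{-(D+1)K}$ otherwise.*
3. *If all virtual spins at a junction equal $b$, a central spin of its cube has mean $b\,m_v$, where $m_v\ge\gamma$.*

*Proof.* We first compare virtual spins with physical ones. Isolate cube $v$ and its $k\le4$ tubes, and pin the far end of tube $e$ to $b_e\mathbf 1$. Call the partition function $\hat Z(b)$. By (5),
$$\hat Z(b)=(1+o(1))\sum_\tau Z_v(\tau)\prod_e\chi(\tau_eb_e\mathbf 1).\tag{10}$$
Bound $\hat Z(b)$ below by the term $\tau=b$, and bound $\hat Z(+)$ above using $\chi(-\mathbf 1)\le\chi(\mathbf 1)$. This gives
$$\frac{Z_v(b)}{\sum_\tau Z_v(\tau)}\le2\,\frac{\hat Z(b)}{\hat Z(+)}.\tag{11}$$
For a ferromagnet, (14) expresses the ratio on the right as a probability of disconnection. We will bound it by Lemma B.3, using pipes of volume $e^{(\theta+o(1))a}$.

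*Contacts.* Global spin reversal shows that $Z_v$ takes one value when the contact is satisfied and another when it is violated. Call their ratio $e^K$. Reversing one half of the cube exchanges the two signs of contact. Swapping the first two coordinates exchanges the two orientations. Hence $K$ is exactly the same for all contacts.

Without the patch, $Z_v$ would be constant, since the halves could be reversed separately. The patch changes each weight by a factor $e^{\pm\beta w^{d-1}}$, so $K\le2\beta w^{d-1}$. For a positive contact, a straight pipe of width $w$ joins the pinned ends through the patch. Thus (11) gives
$$\frac{e^{-K}}{2+2e^{-K}}\le e^{(\theta+o(1))a-c_0w^{d-1}}=e^{-(3\theta-o(1))a},$$
and $K\ge2\theta a$ for large $W$.

*Junctions and sources.* The two constant assignments at a junction have equal weight. If $b$ is not constant, a straight or L-shaped pipe of width $W$ joins two oppositely pinned ends. Since $\theta\le c_0/4$, the right side of (11) is at most $e^{-c_0a/2}$.

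At a source, we may assume by symmetry that the field is $+1$. The field is equivalent to an additional slice pinned to $\mathbf 1$, so the same bound holds for $b=-1$. The second claim follows because $(D+1)K\le c_0a/3$.

*The central spin.* Its means given the two constant assignments are $\pm m_v$, by symmetry. Pin all far ends to $\mathbf 1$. By (14) and Lemma B.3, the central spin then has mean at least $m^*-\varepsilon-o(1)$.

We can also compute this mean by summing over $\tau$, as in (10). Nonconstant assignments have relative weight $o(1)$, and the all-minus assignment weighs no more than the all-plus one. So the mean is $\alpha m_v+o(1)$ for some $\alpha\in[0,1]$. It follows that $m_v\ge m^*-\varepsilon-o(1)\ge\gamma$. ∎

The contacts thus act as identical bonds at an effective inverse temperature $K$ of order $a$, although $\beta$ has not changed.

### 5.2 Proof of Theorem 2.3

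Let $W$ be the least integer with $a=W^{d-1}\ge C_1\log s$, where $C_1$ is a large constant. Then the preceding lemmas apply, $e^K\ge(256T)^2$, and $e^{O(a)}=s^{O(1)}$. The machine has $O(T(\ell+W)a)=s^{O(1)}$ spins, and it can be written down in polynomial time.

Fix $x$, and define a law on virtual spins and cube spins by
$$\tilde\mu(\tau,\zeta)\propto\prod_v\Big[e^{-\beta H_v(\zeta_v)}\prod_{e\ni v}\chi(\tau_e\zeta_{v,e})\Big].$$
Sum $\mu_x$ over the interiors of the tubes, and apply (5) to each tube. For every $\zeta$,
$$\mu_x(\zeta)=\big(1+O(Te^{-a^2})\big)\tilde\mu(\zeta).\tag{12}$$

Under $\tilde\mu$, the law of $\tau$ is proportional to $\prod_vZ_v(\tau)$. Fix the side bits $(r,q)$. By Lemmas 3.4 and 5.1, the optimal interior assignment of tile $t$ has weight $e^{-K(c_t+e_t)}\ge e^{-DK}$. Each of its at most $2^D$ other assignments, legal or not, is lighter by a factor of at least $e^K$. Consequently, for every $(r,q)$,
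$$\tilde\mu(r,q)=\big(1+O(Te^{-K})\big)\nu(r,q),\tag{13}$$
and all tile interiors are optimal with conditional probability $1-O(Te^{-K})$.

*The outputs.* By (13) and Proposition 3.2, up to total variation error $O(e^{-K/2})$, the coins are uniform, $q=q^*(x,r)$, and all interiors are optimal. In that case all virtual spins at the junction of $o_j$ equal $f_j(x,r)$. Given $\tau$, the cubes are independent. Lemma 5.1 therefore gives the stated law of the outputs under $\tilde\mu$, with $\mathbb Ez_j=m_v$ for the junction $v$ of $o_j$. By (12) it also holds under $\mu_x$, with total error at most $1/s$ once $C_1$ is large.

*The dynamics.* We carry the Poincaré constant of Proposition 3.2 through the operations of Lemma A.1.

1. By (13), reweight $\nu$ to the law of $(r,q)$ under $\tilde\mu$.
2. Adjoin, for each tile, its interior virtual spins and its cube spins. Given $(r,q)$, these collections are independent, and each depends only on the sides of its tile. Each block acquires at most three tiles.
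3. Forget all virtual spins, including $(r,q)$.
4. By (12), reweight the result to the law of $\zeta$ under $\mu_x$.
5. Adjoin the interiors of the tubes. Given $\zeta$, they are independent, and each depends only on its two cubes.

We obtain a family of blocks with Poincaré constant $O(e^{9K})$ under $\mu_x$. Each block consists of $O(1)$ cubes and tubes, and each site lies in $O(1)$ blocks.

Order the sites of a block $B$ by listing its cubes and tubes in turn, each slice by slice. Only $O(a)$ bonds cross any cut in this order. Lemma A.2, applied conditionally on the spins outside $B$, gives
$$\mathcal D_B(F)\le e^{O(a)}\sum_{v\in B}\mathcal D_{\{v\}}(F).$$
Since $K=O(a)$, the single sites have Poincaré constant $e^{O(a)}=s^{O(1)}$. Finally, $\min\mu_x\ge e^{-O(\#V)}$, so (1) proves the mixing bound. ∎

## 6 Limits of Lattice Machines

### 6.1 The Largest Possible Margin

Ding, Song and Sun [14] proved that boundary influence in a ferromagnet is greatest in zero field. Our machines have couplings of both signs, so we run their induction in that setting. Here $\beta$ is absorbed into the coefficients, and $\langle\cdot\rangle_{J,g}$ is the Gibbs mean with couplings $J$ and fields $g$.

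**Lemma 6.1.** *On any finite graph, suppose $|J|\le\bar J$ and $|g-g'|\le2h$ entrywise. Then, for every site $o$,*
$$\langle\sigma_o\rangle_{J,g}-\langle\sigma_o\rangle_{J,g'}\le2\langle\sigma_o\rangle_{\bar J,h}.$$

*Proof.* Induct on the number of sites, and then on the number of nonzero entries of $h$. The case $h=0$ is trivial. Choose $v$ with $h_v>0$. With the field at $v$ removed, let $\tanh\alpha$, $\tanh\alpha'$ and $\tanh\bar\alpha$ be the means of $\sigma_v$ in the three systems.

The induction hypothesis applies when the first two systems have a common field $c$ at $v$, and the third has none. Using it at the site $v$ with $c=-(\alpha+\alpha')/2$, in both orders, gives $|\alpha-\alpha'|\le2\bar\alpha$.

As the field at $v$ varies, the mean of $\sigma_o$ is an affine function of the mean of $\sigma_v$. Let $M_0$ and $M_1$ be the means of $\sigma_o$ in the third system when the field at $v$ is $0$ and $+\infty$. Then $M_0\le M_1$ by FKG, and
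$$\langle\sigma_o\rangle_{\bar J,h}=\bar\rho M_0+(1-\bar\rho)M_1,\qquad\bar\rho=\frac{1+e^{2\bar\alpha}}{1+e^{2\bar\alpha+2h_v}}.$$

Likewise, the left side of the lemma is an affine function $\Phi(y,y')$ of the two means of $\sigma_v$. It obeys two bounds.

- We have $\Phi\le2M_1$ on $[-1,1]^2$. At the corners, $v$ is pinned in both systems, and we apply induction on the number of sites with $h_u+\bar J_{uv}$ in place of $h_u$. For $o=v$ the bound is trivial.
- We have $\Phi\le2M_0$ on the curve $c\mapsto(\tanh(\alpha+c),\tanh(\alpha'+c))$, and hence on its closed convex hull. This hull contains the region between the curve and the diagonal.

Write the actual means as $(\tanh p,\tanh p')$. Reflecting the square through the origin if necessary, which also negates $\alpha$ and $\alpha'$, we may assume $p\ge p'$. Put $\delta=\max\{\alpha-\alpha',0\}$. Then $\delta\le2\bar\alpha$ and $p-p'\le\delta+2h_v$. If $p-p'\le\delta$, the second bound finishes the proof.

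Otherwise, extend the ray from $(1,-1)$ through the actual point, to write
$$(\tanh p,\tanh p')=\rho\,(\tanh k,\tanh k')+(1-\rho)(1,-1),\qquad k-k'=\delta,\quad 0<\rho<1.$$
Equivalently, $\rho e^{2p}=e^{2k}+1-\rho$ and $\rho e^{-2p'}=e^{-2k'}+1-\rho$. Cauchy–Schwarz gives $\rho e^{p-p'}\ge e^\delta+1-\rho$. Hence
$$\rho\ge\frac{1+e^\delta}{1+e^{\delta+2h_v}}\ge\bar\rho.$$
At the actual point, therefore, $\Phi\le2\rho M_0+2(1-\rho)M_1\le2\langle\sigma_o\rangle_{\bar J,h}$. ∎

**Corollary 6.2 (Phase diagram).** *Fix $d\ge2$, $0<\beta<\infty$ and $0<\gamma<1$.*

1. *If $\gamma<m^*(\beta)$, the function families computed with margin $\gamma$ by unit machines of polynomial size and polynomial mixing time are exactly those with Boolean circuits of polynomial size.*
2. *If $\gamma>m^*(\beta)$, every output computed with margin $\gamma$ by a lattice machine depends on a bounded number of inputs, whatever the size and mixing time of the machine.*

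*Proof.* Theorem 2.3 gives one inclusion of the first claim. For the other, simulate the dynamics to sufficient precision, and take majorities over independent runs until the error is below $2^{-n}$. Some fixed choice of the random bits then works for all inputs.

For the second claim, choose $R$ so that the mean central spin $m_R$ of the plus-boundary ferromagnet on $\Lambda_R(0)$ is below $\gamma$. Add missing lattice sites to the machine with zero couplings. Suppose $x$ and $x'$ agree on the at most $(2R+1)^d$ inputs wired into $\Lambda_R(o_j)$. Condition both systems on arbitrary spins outside this box. Lemma 6.1 bounds the difference of the means of $\sigma_{o_j}$ by $2m_R<2\gamma$. After averaging over the conditions, we conclude that $f_j(x)=f_j(x')$. ∎

We do not decide the boundary case $\gamma=m^*(\beta)>0$.

### 6.2 The Cost of Eliminating Local Minima

As in [1], a *local minimum* is a state whose energy no single flip strictly lowers. The next argument is a form of the locality principle in [15].

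**Proposition 6.3.** *Let the couplings and fields of a lattice machine with $N$ spins be multiples of $1/\Delta$ in $[-1,1]$, where $\Delta\ge1$. Suppose that, for every $x$, the function $H(x,\cdot)$ has exactly one local minimum, with outputs $f(x)$. Then each $f_j$ depends on at most $(C_d\Delta\log(2\Delta N))^d$ inputs, where $C_d$ depends only on $d$.*

*Proof.* Suppose that $f_j(x)\ne f_j(x')$, and that $x,x'$ give the same fields on $\Lambda_R(o_j)$. Start at the minimum $\sigma$ for $x$, and make strictly improving flips for $x'$ until its minimum $\sigma'$ is reached. Each flip lowers the energy by at least $2/\Delta$, so there are at most $(d+1)\Delta N$ flips. Let $n_k$ count those in $\Lambda_k(o_j)$. Then $n_0\ge1$.

For $k\le R$, let $H_k$ be the sum of the terms involving a site of $\Lambda_k(o_j)$. It is the same for both inputs. A site outside this box has at most one neighbor inside it, so
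$$H_k(\sigma')-H_k(\sigma)\le-2n_k/\Delta+2(n_{k+1}-n_k).$$
On the other hand, $\sigma$ is the global minimum for $x$. Comparing it with the state that equals $\sigma'$ inside the box and $\sigma$ outside gives
$$H_k(\sigma')-H_k(\sigma)\ge-2(n_{k+1}-n_k).$$
Thus $n_{k+1}\ge(1+\frac1{2\Delta})n_k$, which forces $R=O(\Delta\log(2\Delta N))$. So $f_j$ is determined by the inputs wired into a box of that radius. ∎

A unit machine that computes the parity of $n$ bits in its ground state, with no spurious local minima, therefore needs $\exp(\Omega(n^{1/d}))$ spins. At any fixed positive temperature below the critical one, polynomial size and polynomial time suffice.

## Appendix A. Poincaré Inequalities

The following facts are standard. We prove them in the form used above.

**Lemma A.1.** *Suppose the blocks $(B_i)$ have Poincaré constant $\Gamma$ for the law of $X$.*

1. *(Reweighting.) They have constant $4\Gamma$ for any law whose ratio to this one lies in $[1/2,2]$.*
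2. *(Forgetting.) If some coordinates are deleted from $X$ and from the blocks, the constant $\Gamma$ remains valid.*
3. *(Adjoining.) Let the variables $Y_j$ be conditionally independent given $X$, with the law of $Y_j$ depending only on a set $N_j$ of coordinates. Form $B_i^+$ by adding to $B_i$ all $Y_j$ with $N_j\cap B_i\ne\emptyset$. If every $Y_j$ is added to some block and every block gains at most $k$ of them, then $(B_i^+)$ has constant $\Gamma+k$ for $(X,Y)$.*

*Proof.* Both $\operatorname{Var}F$ and $\mathcal D_B(F)$ are minima of expected squares, which gives the first claim. For the second, apply the inequality to functions of the remaining coordinates. Restricting $G$ to such functions can only increase the minimum.

For the third, write
$$\operatorname{Var}F=\mathbb E\operatorname{Var}(F\mid X)+\operatorname{Var}\mathbb E[F\mid X].$$
By the Efron–Stein inequality, the first term is at most $\sum_j\mathcal D_{\{Y_j\}}(F)\le k\sum_i\mathcal D_{B_i^+}(F)$. If $G$ does not depend on $B_i^+$, then $\mathbb E[G\mid X]$ does not depend on $B_i$. Jensen's inequality therefore gives $\mathcal D_{B_i}(\mathbb E[F\mid X])\le\mathcal D_{B_i^+}(F)$, where the left side refers to the law of $X$. This bounds the second term. ∎

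**Lemma A.2 (Cutwidth bound; see [19]).** *Consider a nearest-neighbor Ising model on $B\subset\mathbb Z^d$, with $|J|\le1$ and bounded fields. Suppose its sites are ordered so that at most $k$ bonds join any initial segment to its complement. Then the single sites have Poincaré constant $O(\#B\cdot e^{4\beta k})$.*

*Proof.* Take independent samples $\sigma,\sigma'$, and change one into the other site by site in the given order. Exchanging initial segments of $\sigma$ and $\sigma'$ is a bijection on pairs, and it changes their total energy by at most $4k$. So each intermediate configuration has law at most $e^{4\beta k}$ times the Gibbs law. Writing $\sigma^v$ for $\sigma$ with $v$ flipped, Cauchy–Schwarz gives
$$\operatorname{Var}F=\tfrac12\mathbb E\big(F(\sigma)-F(\sigma')\big)^2\le\#B\cdot e^{4\beta k}\sum_v\mathbb E\big(F(\sigma)-F(\sigma^v)\big)^2.$$
Each summand is $O(\mathcal D_{\{v\}}(F))$, because single-spin conditional probabilities are bounded below. ∎

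## Appendix B. The Random-Cluster Model

Fix $d\ge2$ and $\beta>\beta_c$. We use the random-cluster model with cluster weight 2 and edge parameter $1-e^{-2\beta}$. See [20] for its Markov property, its monotonicity in boundary conditions, and its coupling with the Ising model.

Let $\phi_G^B$ be the measure on a finite graph $G$ with the sites of $B$ wired together. For the ferromagnet on $G$ with $B$ pinned to signs $b$, the coupling gives
$$\frac{\hat Z(b)}{\hat Z(+)}=\phi_G^B(\text{no open path joins opposite pins}),\qquad\langle\sigma_o\rangle^+=\phi_G^B(o\leftrightarrow B).\tag{14}$$

A box of radius $R$ is *good* if its open edges contain a cluster touching all its faces, and this *crossing cluster* contains every open path in the box of $\ell^\infty$-diameter at least $R$. The crossing clusters of two good boxes meet if the boxes are translates by at most $R$ along an axis. They also meet if the boxes are concentric with radii $R$ and $R+1$.

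We rely on the following published results. The first is due to Bodineau [21] and Raoufi [22]. The second is due to Pisztora [23] and Bodineau [24] for $d\ge3$, and is stated in [25, (3.1)]. For $d=2$, see Couronné and Messikh [26].

**Theorem B.1.**

1. *The measures on growing boxes, with any boundary conditions, converge to one measure $\phi$, and $\phi(0\leftrightarrow\infty)=m^*$.*
2. *There is $c>0$ such that, for large $R$ and under any boundary condition on $\Lambda_{2R}(0)$, the box $\Lambda_R(0)$ is good with probability at least $1-e^{-cR}$.*

We need two routine consequences.

**Lemma B.2 (A large cluster).** *Fix $\varepsilon\in(0,m^*)$. For large $W$, under any boundary condition, the following event has probability at least $\varepsilon/2$. The cube $[W]^d$ contains a cluster of at least $(m^*-\varepsilon)W^d$ sites, and at most $\varepsilon W^d$ other sites are connected to its boundary.*

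*Proof.* Put $R=\lfloor\sqrt W\rfloor$, and call $v$ *deep* if $\Lambda_{2R}(v)$ lies in the cube. All but $o(W^d)$ sites are deep. With probability $1-o(1)$, the box $\Lambda_R(v)$ is good for every deep $v$. Then the set $A$ of deep sites with $v\leftrightarrow\partial\Lambda_R(v)$ lies in one cluster. It contains every deep site connected to the boundary of the cube.

For fixed $k$, a deep site is connected to $\partial\Lambda_k(v)$ with probability at least $m^*-o(1)$. If all boxes $\Lambda_j(v)$ with $k\le j\le R$ are good, this connection extends to radius $R$. They fail to be good with probability at most $\sum_{j\ge k}e^{-cj}$. As $k$ is arbitrary, $\mathbb E\,\#A\ge(m^*-o(1))W^d$. Since $\#A\le W^d$, we have $\#A\ge(m^*-\varepsilon)W^d$ with probability at least $\varepsilon-o(1)$. ∎

A *pipe of width $w$* is either a box with cross-section $[w]^{d-1}$ and length at least $w$, or an L-shaped union of two such boxes that overlap in a cube of side $w$. Its *ends* are its two extreme cross-sections.

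**Lemma B.3 (Connections in pipes).** *For every $\varepsilon>0$ there is $c_0>0$ such that the following holds for large $w$. Let a finite graph $G$ contain a pipe $\mathcal P$ of width $w$, with all its edges, and put $p=\#\mathcal P\cdot e^{-c_0w^{d-1}}$.*

1. *If both ends lie in $B$, they are joined by an open path with $\phi_G^B$-probability at least $1-p$.*
2. *If $\mathcal P$ is straight, one end lies in $B$, and $\Lambda_{\lfloor w/3\rfloor}(o)\subset\mathcal P$, then $\phi_G^B(o\leftrightarrow B)\ge m^*-\varepsilon-p$.*

*Proof.* Let $R$ be a large constant, and extend the pipe by $10R$ beyond each wired end to obtain $\mathcal P'$. On the edges of $\mathcal P$, the measure $\phi_G^B$ dominates the free measure on $\mathcal P'$, so we work with the latter.

Call $v\in R\mathbb Z^d$ a *cell* if $\Lambda_{2R}(v)\subset\mathcal P'$, and call it *bad* if $\Lambda_R(v)$ is not good. The cells form a box or an L-shaped union of two boxes. Their two end layers are joined by at least $k_0=\lfloor(w/2R)^{d-1}\rfloor$ disjoint paths of cells.

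Call a set of cells *$*$-connected* if it is connected when diagonal neighbors are allowed. At most $C_d^k$ such sets of size $k$ contain a given cell. Among any $k$ cells, at least $k/5^d$ have disjoint boxes $\Lambda_{2R}(v)$. By Theorem B.1 and the Markov property, a given cell therefore lies in a $*$-connected set of $k$ bad cells with probability at most $\delta^k$, where $\delta\to0$ as $R\to\infty$.

The cycles of the graph of cells are generated by its elementary squares. In such a graph, every minimal set of vertices separating two connected sets is $*$-connected [27].

If the ends of $\mathcal P$ are not joined, the bad cells separate the two end layers. A minimal separating set has at least $k_0$ cells. This has probability at most $\#\mathcal P\cdot\delta^{k_0}$, which is at most $p$ for a suitable $c_0$.

For the second claim, translate so that $o$ is a cell. For large $w$, with probability at least $m^*-\varepsilon/2-\delta$, its box is good and $o\leftrightarrow\partial\Lambda_R(o)$. If $o$ is nevertheless not joined to the wired end, a $*$-connected set $\Pi$ of bad cells separates it from the corresponding end layer.

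If $\Pi$ misses the layer of $o$, it meets every axial ray from that layer to the end. It then has at least $k_0$ cells, an event of probability at most $p$. Otherwise $\Pi$ meets both the layer of $o$ and the axial ray from $o$, so it meets this ray within $\#\Pi$ steps of $o$. This has probability at most $\sum_{k\ge1}k\delta^k$. Choose $R$ so that $\delta+\sum_kk\delta^k\le\varepsilon/2$. ∎
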